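\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigO}{\mathcal{O}}
\DeclareMathOperator{\Tr}{Tr}

\title{A Short Proof of Global Convergence of Two-Timescale\\ Actor-Critic for the Linear Quadratic Regulator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Duan, Liang and Zhao showed that single-sample two-timescale actor-critic finds an $\epsilon$-optimal policy for the linear quadratic regulator with $\bigO(\epsilon^{-2.5})$ samples, provided its gains stay bounded and uniformly stabilizing. We give a short, self-contained proof of their theorem, for the same algorithm and the whole range of stepsizes. In the inner product defined by the optimal state covariance, the natural gradient is strongly monotone about the optimal gain. The cost estimate, the critic and the actor then obey the same kind of recursion, and one elementary lemma bounds all three. The proof also gives more. If the critic stepsize is $(1+t)^{-v}$, the last iterate has expected cost gap $\bigO(t^{-v})$, so the sample complexity is $\bigO(\epsilon^{-1/v})$ for any $v\in(0,1)$.
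\end{abstract}

\section{Introduction}

An actor-critic (AC) method \citep{konda} improves a policy, the actor, using a learned estimate of its value function, the critic. The linear quadratic regulator (LQR) is the basic model for studying such methods when states and actions are unbounded. In double-loop AC, the critic is trained to high accuracy before each policy step, so the two can be analyzed separately \citep{yang}. In single-sample AC, both move after every transition. The critic then follows a moving target, and the actor follows a biased direction.

\citet{chen23} proved global convergence of single-sample two-timescale AC for LQR. Their proof derives and solves three quadratic inequalities between sums of errors, and then applies gradient domination to bound the cost. It relies on perturbation bounds for Lyapunov equations and on an exact computation of the temporal difference (TD) matrix from Gaussian fourth moments. The related analyses in Table~\ref{tab} use coupled systems of inequalities. In each of these works the actor needs an argument of its own, because the cost is not convex. This raises a question: \emph{can the actor be handled by the same argument as the critic?}

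It can, if we follow the distance from the gain to the optimal gain and measure it in a suitable fixed norm.

\begin{table}[t]
\centering\small
\begin{tabular}{c|c|c|c}
\hline
Reference & Timescales & Error analysis & Sample Complexity\\
\hline
\citet{zeng} & Two & Coupled recursions & $\widetilde{\bigO}(\epsilon^{-1.5})$\\
\citet{chen23} & Two & Three summed inequalities & $\bigO(\epsilon^{-2.5})$\\
\citet{chen24} & One & Interconnected system & $\bigO(\epsilon^{-2})$\\
This paper & Two & One lemma, used three times & $\bigO(\epsilon^{-1/v})$, any $v\in(0,1)$\\
\hline
\end{tabular}
\caption{Analyses of single-sample AC for LQR. The second and fourth rows concern the same algorithm and assumptions; the other rows concern variants.}
\label{tab}
\end{table}

\subsection{Main Contribution}

$\bullet$ We prove the critic and actor theorems of \citet[Theorems 6 and 7]{chen23} from the Bellman equation and one scalar induction. We need no gradient domination, descent estimate for the cost, explicit perturbation bound, fourth-moment formula, summation by parts or joint Lyapunov function. From control theory we quote only the classical description of the optimal gain.

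$\bullet$ The conclusions are stronger. They hold at every iterate, whereas the original bounds concern the time average or the best iterate. The constant in the actor stepsize need not be small. A few further lines remove the error term that depends on the gap between the two timescales.

\subsection{Related Work}

\textbf{Actor-Critic methods.} Our induction is the classical one of \citet{chung}. Positivity of the mean TD update for average cost goes back to \citet{tvr}. Its expression as a Dirichlet form, which we use, appears in \citet{ollivier} and \citet{liu}. Strong monotonicity of the slow update about its root is a standard \emph{hypothesis} in two-timescale stochastic approximation; see \citet{doan}, who also runs a modified algorithm on LQR. Faster rates when the slow update has no noise of its own are known for contractive iterations \citep{chb}, and \citet{chandak} treats the noisy case. Corollary~\ref{cor} is an instance of this phenomenon.

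\textbf{RL algorithms for LQR.} Our identity for the actor is the cost difference formula of \citet{kl} and \citet{fazel}, evaluated at the optimal gain. \citet{fazel} and \citet{chen23} complete a square in this identity to obtain gradient domination, while we use it as it stands. The squared distance that it controls is, up to a factor, the Kullback--Leibler divergence between policies averaged over the optimal state distribution. This is the potential used for natural policy gradient by \citet{agarwal}. A related one-point inequality, weak quasi-convexity of the LQR cost, was noted by \citet[Lemma 8.1]{bu}. Thus the ingredients are known, and the simplification comes from how they are combined.

Among other results, \citet{zeng} allow Markovian samples and use the Polyak--\L{}ojasiewicz condition, in a framework stated for compact sample spaces. \citet{zhou} analyze a multi-sample critic through a joint Lyapunov function. \citet{ju} and \citet{li} reach $\widetilde{\bigO}(\epsilon^{-1})$ samples with different algorithms. \citet{na} prove both stability and convergence for a single-loop iteration with exact Bellman updates and no sampling noise.

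\textbf{Notation.} We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, which for matrices are the Frobenius ones, and $\rho(\cdot)$ for the spectral radius. A symmetric matrix $M$ of order $d+k$ has lower blocks $M^{21}\in\mathbb{R}^{k\times d}$ and $M^{22}\in\mathbb{R}^{k\times k}$. We keep the critic as a symmetric matrix; \citet{chen23} use its isometric vectorization. The letter $C$ denotes deterministic constants independent of $t$. A quantity is $\bigO(t^{-r})$ if it is at most $C(1+t)^{-r}$ for all $t\ge0$.

\section{Preliminaries}

\subsection{The Linear Quadratic Regulator Problem}

A state-action pair $s=(x,u)\in\mathbb{R}^{d}\times\mathbb{R}^{k}$ produces the next state and the cost
\[
x'=Ax+Bu+\xi,\qquad c(s)=x^\top Qx+u^\top Ru,
\]
where $\xi\sim\mathcal{N}(0,D_0)$. As usual, $D_0\succ0$, $R\succ0$, $Q\succeq0$, the pair $(A,B)$ is stabilizable, and $(A,Q^{1/2})$ is detectable. Fix $\sigma>0$. The policy $\pi_K$ plays $u=-Kx+\sigma\zeta$ with $\zeta\sim\mathcal{N}(0,I_k)$. The stabilizing gains form the open set $\mathbb{K}=\{K:\rho(A-BK)<1\}$. For $K\in\mathbb{K}$, let $D_K\succ0$ and $P_K\succeq0$ be the solutions of
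\begin{align}
D_K&=D_0+\sigma^2BB^\top+(A-BK)D_K(A-BK)^\top,\label{eq:D}\\
P_K&=Q+K^\top RK+(A-BK)^\top P_K(A-BK).\label{eq:P}
\end{align}
A \emph{stationary transition} of $\pi_K$ is a pair $s=(x,u)$, $s'=(x',u')$ with
\begin{equation}\label{eq:transition}
x\sim\mathcal{N}(0,D_K),\quad u=-Kx+\sigma\zeta,\quad x'=Ax+Bu+\xi,\quad u'=-Kx'+\sigma\zeta',
\end{equation}
where $\zeta'$ is a copy of $\zeta$ and $x,\zeta,\xi,\zeta'$ are independent. We write $\E_{\pi_K}$ for its expectation. By \eqref{eq:D}, $s$ and $s'$ have the same law. The average cost is
\[
J(K)=\E_{\pi_K}c(s)=\Tr\big((Q+K^\top RK)D_K\big)+\sigma^2\Tr R.
\]

\subsection{Actor-Critic for LQR}

Define a quadratic form $q_K$, with symmetric matrix $\Omega_K$, and a matrix $E_K$ by
\begin{align*}
q_K(s)&=s^\top\Omega_Ks=c(s)+(Ax+Bu)^\top P_K(Ax+Bu),\\
E_K&=\Omega_K^{22}K-\Omega_K^{21}=(R+B^\top P_KB)K-B^\top P_KA.
\end{align*}
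These are the Q-function, up to an additive constant, and the natural gradient, up to a factor. By classical Riccati theory \citep{am}, $J$ is minimized over $\mathbb{K}$ by a gain satisfying $K^*=(R+B^\top P_{K^*}B)^{-1}B^\top P_{K^*}A$. In other words, $E_{K^*}=0$.

The next two lemmas are standard; for the second, see \citet{bradtke} and \citet{yang}. Both are proved in Appendix~\ref{app:lemmas}.

\begin{lemma}[Regularity]\label{lem:reg}
The functions $D_K$, $J(K)$, $\Omega_K$ and $E_K$ of $K$ are bounded and Lipschitz on every compact subset of $\mathbb{K}$.
\end{lemma}

\begin{lemma}[Bellman equation]\label{lem:bellman}
Let $K\in\mathbb{K}$. Fix any $s$, and generate $s'$ by the last two formulas in \eqref{eq:transition}. Then
\begin{equation}\label{eq:bellman}
q_K(s)-\E[q_K(s')\mid s]=c(s)-J(K).
\end{equation}
\end{lemma}

\section{Single-sample Natural Actor-Critic}

The critic is a symmetric matrix $\omega$ that estimates $\Omega_K$. With the feature $\phi(s)=ss^\top$, TD learning moves it against the direction
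\[
G_K(\omega;s,s')=\big(\langle\phi(s)-\phi(s'),\omega\rangle-c(s)+J(K)\big)\phi(s).
\]
The actor moves against an estimate of $E_K$. The next two propositions say that each of these motions points toward its target. Both follow from \eqref{eq:bellman}, as shown in Appendix~\ref{app:props}.

\begin{proposition}[Critic direction]\label{prop:critic}
For every compact $\mathcal{K}\subset\mathbb{K}$ there is $\lambda>0$ such that, for all $K\in\mathcal{K}$ and all symmetric $\omega$,
\[
\big\langle\omega-\Omega_K,\ \E_{\pi_K}G_K(\omega;s,s')\big\rangle\ge\lambda\|\omega-\Omega_K\|^2.
\]
\end{proposition}

\citet{chen23} infer this inequality from a lower bound on the singular values of the TD matrix. That matrix need not be symmetric, so such a bound does not suffice by itself. Our direct proof also fills in this step.

For gains we use the fixed inner product
\[
\langle X,Y\rangle_*=\Tr(XD_{K^*}Y^\top).
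\]
Its norm $\|\cdot\|_*$ is equivalent to $\|\cdot\|$ because $D_{K^*}\succ0$. It appears only in the analysis.

\begin{proposition}[Actor direction]\label{prop:actor}
For every $K\in\mathbb{K}$,
\begin{equation}\label{eq:actor}
2\langle K-K^*,E_K\rangle_*\ \ge\ \big(J(K)-J(K^*)\big)+\lambda_{\min}(R)\,\|K-K^*\|_*^2.
\end{equation}
\end{proposition}

Both terms on the right are nonnegative. The second will drive $K_t$ to $K^*$, and the first will turn this into a bound on the cost.

Algorithm~\ref{alg} is the algorithm of \citet{chen23}. It replaces the unknown $J(K_t)$ by a running estimate $\eta_t$.

\begin{algorithm}[H]
\caption{Single-sample two-timescale natural AC \citep{chen23}}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input} $K_0\in\mathbb{K}$, $\omega_0$, $\eta_0$ and stepsizes $\alpha_t,\beta_t,\gamma_t$.
\FOR{$t=0,1,2,\dots$}
\STATE Draw a fresh stationary transition $(s_t,s_t')$ of $\pi_{K_t}$ and observe $c_t=c(s_t)$.
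\STATE $\eta_{t+1}=\Pi_U\big(\eta_t+\gamma_t(c_t-\eta_t)\big)$.
\STATE $\omega_{t+1}=\Pi_{\bar\omega}\big(\omega_t+\beta_t\big(c_t-\eta_t+\langle\phi(s_t')-\phi(s_t),\omega_t\rangle\big)\phi(s_t)\big)$.
\STATE $K_{t+1}=K_t-\alpha_t\widehat E_t$, where $\widehat E_t=\omega_{t+1}^{22}K_t-\omega_{t+1}^{21}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Here $\Pi_U$ and $\Pi_{\bar\omega}$ are the Euclidean projections onto the centered balls of radii $U$ and $\bar\omega$.

\section{Main Theory}

We keep the two assumptions of \citet{chen23}, understood to hold almost surely.

\begin{assumption}\label{a1}
The gains satisfy $\sup_t\|K_t\|\le\bar K$ for a constant $\bar K$.
\end{assumption}

\begin{assumption}\label{a2}
The gains satisfy $\sup_t\rho(A-BK_t)\le\bar\rho$ for a constant $\bar\rho<1$.
\end{assumption}

Their only role is to place all iterates in the set
\begin{equation}\label{eq:compact}
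\mathcal{K}=\{K:\|K\|\le\bar K,\ \rho(A-BK)\le\bar\rho\}\cup\{K^*\}\subset\mathbb{K},
\end{equation}
which is compact because the spectral radius is continuous. As in \citet{chen23}, the radii are constants chosen so that the balls contain the targets: $J(K_t)\le U$ and $\|\Omega_{K_t}\|\le\bar\omega$ for all $t$. Such radii exist by Lemma~\ref{lem:reg}, and any such choice is allowed. The stepsizes are
\begin{equation}\label{eq:steps}
\alpha_t=\frac{c_\alpha}{(1+t)^{\delta}},\qquad \beta_t=\gamma_t=\frac{1}{(1+t)^{v}},\qquad 0<v<\delta<1,\quad c_\alpha>0.
\end{equation}

\begin{theorem}[Critic]\label{thm:critic}
Under Assumptions~\ref{a1} and~\ref{a2}, Algorithm~\ref{alg} with stepsizes \eqref{eq:steps} satisfies
\[
\E\|\omega_t-\Omega_{K_t}\|^2=\bigO(t^{-v})+\bigO(t^{-2(\delta-v)}).
\]
\end{theorem}

Since $\min\{v,2(\delta-v)\}<1$, the average over $t<T$ obeys the same bound with $T$ in place of $t$. This gives Theorem 6 of \citet{chen23}.

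\begin{theorem}[Actor]\label{thm:actor}
Under the same hypotheses,
\[
\E\|K_t-K^*\|^2+\E[J(K_t)-J(K^*)]=\bigO(t^{-v})+\bigO(t^{-2(\delta-v)}).
\]
\end{theorem}

Taking $t=T-1$ gives their main result, Theorem 7 of \citet{chen23}:
\[
\min_{0\le t<T}\E[J(K_t)-J(K^*)]=\bigO\Big(\frac1{T^{1-\delta}}\Big)+\bigO\Big(\frac1{T^{v}}\Big)+\bigO\Big(\frac1{T^{2(\delta-v)}}\Big).
\]
The choice $\delta=3/5$, $v=2/5$ yields their sample complexity $\bigO(\epsilon^{-2.5})$. Theorem~\ref{thm:actor} shows that the first term is not needed. Repeating its proof removes the third term as well.

\begin{corollary}\label{cor}
Under the same hypotheses, the bounds in Theorems~\ref{thm:critic} and~\ref{thm:actor} can be replaced by $\bigO(t^{-v})$. Hence $\bigO(\epsilon^{-1/v})$ samples suffice for an expected cost gap of at most $\epsilon$.
\end{corollary}

\noindent\textbf{Proof Sketch:} Lemma~\ref{lem:track} shows that an iteration pulled toward its target inherits the mean-square decay rate of its perturbation, up to the decay rate of its stepsize. Appendix~\ref{app:main} applies it three times.
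\begin{enumerate}
\item The estimate $\eta_t$ is pulled toward $J(K_t)$. It is perturbed by the slow motion of $K_t$.
\item The critic is pulled toward $\Omega_{K_t}$, by Proposition~\ref{prop:critic}. It is perturbed by the same motion and by the error in step 1.
\item The actor is pulled toward $K^*$, by Proposition~\ref{prop:actor}. It is perturbed by the error in step 2.
\end{enumerate}

\section{Conclusion and Discussion}

In the norm given by the optimal state covariance, the actor can be analyzed in the same way as the critic. Global convergence then follows from three uses of one lemma. Our constants come from compactness, and we do not track how they depend on the system, the radii or the stepsize parameters. Like the original theorem, ours assumes stationary sampling and uniformly stabilizing iterates. Remark~\ref{rem:stop} records what the proof gives without Assumptions~\ref{a1} and~\ref{a2}. We do not bound the probability that the iterates leave a given compact set of stabilizing gains.

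\appendix

\section{Proof of Main Theorems}\label{app:main}

\begin{lemma}[Tracking]\label{lem:track}
Let $a,\mu>0$, $0<r\le p<1$ and $a_t=a(1+t)^{-p}$. Let $e_t,g_t,b_t$ be square-integrable random vectors in a Euclidean space such that, for all $t\ge0$,
\begin{equation}\label{eq:track}
\|e_{t+1}\|\le\|e_t-a_t(g_t+b_t)\|,\qquad \E\langle e_t,g_t\rangle\ge\mu\,\E\|e_t\|^2.
\end{equation}
If $\E\|g_t\|^2\le C$ and $\E\|b_t\|^2=\bigO(t^{-r})$, then $\E\|e_t\|^2=\bigO(t^{-r})$.
\end{lemma}

\begin{proof}
Put $m_t=\E\|e_t\|^2$ and $h_t=(1+t)^{-r}$. Square the first inequality in \eqref{eq:track}, and use the second together with $2|\langle e_t,b_t\rangle|\le\mu\|e_t\|^2+\|b_t\|^2/\mu$. Since $a_t\le ah_t$, we get
\[
m_{t+1}\le(1-\mu a_t)m_t+\frac{a_t}{\mu}\E\|b_t\|^2+a_t^2\,\E\|g_t+b_t\|^2\le(1-\mu a_t)m_t+C_1a_th_t
\]
for a constant $C_1$. As $0<p<1$, there is $t_0$ such that $2r/(1+t)\le\mu a_t\le1$ for $t\ge t_0$. Choose $M\ge2C_1/\mu$ with $m_t\le Mh_t$ for all $t\le t_0$. If $t\ge t_0$ and $m_t\le Mh_t$, then
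\[
m_{t+1}\le\Big(1-\frac{\mu a_t}{2}\Big)Mh_t\le\Big(1-\frac r{1+t}\Big)Mh_t\le Mh_{t+1},
\]
where the last step is $1-rx\le(1+x)^{-r}$ with $x=1/(1+t)$. Induction completes the proof.
\end{proof}

We apply the lemma to the three errors
\[
y_t=\eta_t-J(K_t),\qquad z_t=\omega_t-\Omega_{K_t},\qquad \Delta_t=K_t-K^*.
\]
Lemma~\ref{lem:reg} and Proposition~\ref{prop:critic} are always used on the set $\mathcal{K}$ in \eqref{eq:compact}. Let $\mathcal{F}_t$ be generated by the samples drawn before iteration $t$. The iterates $\eta_t,\omega_t,K_t$ are $\mathcal{F}_t$-measurable and uniformly bounded. Given $\mathcal{F}_t$, the pair $(s_t,s_t')$ is a centered Gaussian with uniformly bounded covariance, so its conditional moments of each order are uniformly bounded. Each $g_t$ below is a polynomial of degree at most four in $(s_t,s_t')$ with bounded coefficients. Hence the condition $\E\|g_t\|^2\le C$ holds in all three cases.

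The speed of the actor on the timescale of the critic is
\begin{equation}\label{eq:speed}
d_t=\|K_{t+1}-K_t\|/\beta_t=c_\alpha(1+t)^{-(\delta-v)}\|\widehat E_t\|.
\end{equation}
Since $\widehat E_t$ is bounded, the exponent $r=\min\{v,2(\delta-v)\}$ satisfies
\begin{equation}\label{eq:r}
0<r\le v\qquad\text{and}\qquad\E d_t^2=\bigO(t^{-r}).
\end{equation}
We show that all errors are $\bigO(t^{-r})$ in mean square, using nothing about $r$ except \eqref{eq:r}.

\subsection{Convergence of Critic}

\begin{proof}[Proof of Theorem~\ref{thm:critic}]
\emph{The average cost.} The projection $\Pi_U$ is nonexpansive and fixes $J(K_{t+1})$. So the first inequality in \eqref{eq:track} holds with $a_t=\beta_t$ and
\[
e_t=y_t,\qquad g_t=\eta_t-c_t,\qquad b_t=\frac{J(K_{t+1})-J(K_t)}{\beta_t}.
\]
The second holds with $\mu=1$, because $\E[g_t\mid\mathcal{F}_t]=y_t$. Lemma~\ref{lem:reg} gives $|b_t|\le Cd_t$. By Lemma~\ref{lem:track}, $\E y_t^2=\bigO(t^{-r})$.

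\emph{The critic.} Likewise, $\Pi_{\bar\omega}$ is nonexpansive and fixes $\Omega_{K_{t+1}}$. So the first inequality in \eqref{eq:track} holds with $a_t=\beta_t$ and
\[
e_t=z_t,\qquad g_t=G_{K_t}(\omega_t;s_t,s_t'),\qquad b_t=y_t\phi(s_t)+\frac{\Omega_{K_{t+1}}-\Omega_{K_t}}{\beta_t}.
\]
The second holds with $\mu=\lambda$, by Proposition~\ref{prop:critic} applied conditionally on $\mathcal{F}_t$. Since $\E[\|\phi(s_t)\|^2\mid\mathcal{F}_t]\le C$, Lemma~\ref{lem:reg} gives $\E\|b_t\|^2\le C(\E y_t^2+\E d_t^2)=\bigO(t^{-r})$. By Lemma~\ref{lem:track}, $\E\|z_t\|^2=\bigO(t^{-r})$.
\end{proof}

\subsection{Convergence of Actor}

\begin{proof}[Proof of Theorem~\ref{thm:actor}]
Use the inner product $\langle\cdot,\cdot\rangle_*$. The first inequality in \eqref{eq:track} is an equality with $a_t=\alpha_t$ and
\[
e_t=\Delta_t,\qquad g_t=E_{K_t},\qquad b_t=\widehat E_t-E_{K_t}.
\]
The second holds with $\mu=\lambda_{\min}(R)/2$, by Proposition~\ref{prop:actor}. We have $b_t=W^{22}K_t-W^{21}$, where $W=\omega_{t+1}-\Omega_{K_t}=z_{t+1}+(\Omega_{K_{t+1}}-\Omega_{K_t})$. As $\beta_t\le1$, Lemma~\ref{lem:reg} gives
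\begin{equation}\label{eq:bias}
\E\|\widehat E_t-E_{K_t}\|_*^2\le C\big(\E\|z_{t+1}\|^2+\E d_t^2\big)=\bigO(t^{-r}).
\end{equation}
Since $r\le v<\delta$, Lemma~\ref{lem:track} gives $\E\|\Delta_t\|_*^2=\bigO(t^{-r})$.

Finally, $E_{K^*}=0$ and Lemma~\ref{lem:reg} imply $\|E_{K_t}\|_*\le C\|\Delta_t\|_*$. So \eqref{eq:actor} yields
\[
\E[J(K_t)-J(K^*)]\le2\,\E\langle\Delta_t,E_{K_t}\rangle_*\le C\,\E\|\Delta_t\|_*^2=\bigO(t^{-r}).\qedhere
\]
\end{proof}

The rest of this subsection is not needed for the theorems of \citet{chen23}.

\begin{proof}[Proof of Corollary~\ref{cor}]
Suppose that $r$ satisfies \eqref{eq:r}. Then \eqref{eq:bias} and $\E\|E_{K_t}\|_*^2\le C\,\E\|\Delta_t\|_*^2$ give $\E\|\widehat E_t\|^2=\bigO(t^{-r})$. By \eqref{eq:speed}, the exponent $\min\{v,r+2(\delta-v)\}$ also satisfies \eqref{eq:r}. After finitely many repetitions we reach $r=v$.
\end{proof}

\begin{remark}\label{rem:stop}
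Drop Assumptions~\ref{a1} and~\ref{a2}. Fix a compact $\mathcal{K}\subset\mathbb{K}$ containing $K_0$ and $K^*$, take radii that bound $J(K)$ and $\|\Omega_K\|$ on $\mathcal{K}$, and stop at the first time $\tau$ with $K_\tau\notin\mathcal{K}$. In the proofs above, replace $e_t,g_t$ by zero when $t\ge\tau$, and replace $b_t,d_t$ by zero when $t+1\ge\tau$. The first inequality in \eqref{eq:track} is unchanged if $t+1<\tau$, and its left side is zero otherwise. The second still holds because $\{t<\tau\}\in\mathcal{F}_t$. The bounds on $b_t$ and $d_t$ are needed only on $\{t+1<\tau\}$, where they hold as before. Hence $\E[(J(K_t)-J(K^*))\mathbf{1}_{\{t<\tau\}}]=\bigO(t^{-v})$.
\end{remark}

\section{Proof of Propositions}\label{app:props}

\begin{proof}[Proof of Proposition~\ref{prop:critic}]
Put $Z=\omega-\Omega_K$ and $f(s)=s^\top Zs$. By \eqref{eq:bellman}, $\E_{\pi_K}G_K(\Omega_K;s,s')=0$. Subtracting this, and using that $s$ and $s'$ have the same law, we get
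\[
\big\langle Z,\E_{\pi_K}G_K(\omega;s,s')\big\rangle=\E_{\pi_K}\big[(f(s)-f(s'))f(s)\big]=\tfrac12\E_{\pi_K}\big[(f(s)-f(s'))^2\big]=:H(K,Z).
\]
By \eqref{eq:transition}, $(s,s')$ is the image of the nondegenerate Gaussian $(x,\zeta,\xi,\zeta')$ under an invertible triangular linear map, so it has a positive density. If $Z\ne0$, then $f(s)-f(s')$ is a nonzero polynomial, and therefore $H(K,Z)>0$. The function $H$ is continuous by Lemma~\ref{lem:reg}, being a polynomial in $Z$ and in the covariance of $(s,s')$. Let $\lambda>0$ be its minimum on the compact set $\mathcal{K}\times\{\|Z\|=1\}$. By homogeneity, $H(K,Z)\ge\lambda\|Z\|^2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:actor}]
Average the Bellman equation \eqref{eq:bellman} for $K$ over the stationary law of $\pi_{K^*}$. That is, take $s=(x,-K^*x+\sigma\zeta)$ with $x\sim\mathcal{N}(0,D_{K^*})$. Then $\E c(s)=J(K^*)$, and $s'=(x',-Kx'+\sigma\zeta')$ with $x'$ distributed as $x$. The exploration noise adds $\sigma^2\Tr\Omega_K^{22}$ to both $\E q_K(s)$ and $\E q_K(s')$, so it cancels. With $\Delta=K-K^*$, we obtain
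\begin{align*}
J(K^*)-J(K)&=\E\big[q_K(x,-Kx+\Delta x)-q_K(x,-Kx)\big]\\
&=\E\big[(\Delta x)^\top\Omega_K^{22}\Delta x+2(\Delta x)^\top(\Omega_K^{21}-\Omega_K^{22}K)x\big]\\
&\ge\lambda_{\min}(R)\|\Delta\|_*^2-2\langle\Delta,E_K\rangle_*.
\end{align*}
The last step uses $\Omega_K^{22}\succeq R$ and $\E[(Xx)^\top Yx]=\langle X,Y\rangle_*$.
\end{proof}

\section{Proof of Auxiliary Lemmas}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:reg}]
Put $F=A-BK$. Equations \eqref{eq:D} and \eqref{eq:P} are linear systems whose matrices are $I-F\otimes F$ and its transpose. These are invertible when $\rho(F)<1$. By Cramer's rule, $D_K$ and $P_K$ are smooth on the open set $\mathbb{K}$, and hence so are $J(K)$, $\Omega_K$ and $E_K$. A smooth function is bounded on a compact subset of $\mathbb{K}$. It is also Lipschitz there, even if the subset is not convex. Indeed, choose $\varepsilon>0$ so that the closed $\varepsilon$-neighborhood of the subset lies in $\mathbb{K}$. Use the mean value inequality for pairs at distance at most $\varepsilon$, and boundedness for the other pairs.
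\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bellman}]
Put $m=Ax+Bu$. Given $s$, the vector $s'$ has mean $(m,-Km)$ and a covariance that does not depend on $s$. Hence, for a constant $\kappa$ independent of $s$,
\[
\E[q_K(s')\mid s]=q_K(m,-Km)+\kappa=m^\top P_Km+\kappa=q_K(s)-c(s)+\kappa,
\]
where the middle equality is \eqref{eq:P}. Average over a stationary transition of $\pi_K$. Since $s$ and $s'$ then have the same law, $\kappa=J(K)$.
\end{proof}

\end{document}
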